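# An Elementary Proof of the Genzel–Kutyniok Guarantee for Feature Selection with Non-Linear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genzel and Kutyniok showed that constrained loss minimization recovers the parameter of a single-index model even if the relevant variables enter the data only as hidden factors. Their proof quotes an estimation theorem that rests on localization, restricted strong convexity and the small ball method. We give a short, self-contained proof that needs none of these. The Taylor remainder of the loss is bounded from below by an *affine function of the absolute increment*. The curvature term and the adversarial noise are then controlled by the same $\ell^1$-inequality, which we prove directly. No concentration inequality, Gaussian comparison theorem or chaining bound is used. The argument covers strictly convex losses, correlated signal variables and adversarial noise, and its constants are explicit.

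**Key words.** Adversarial noise, contraction principle, feature selection, Gaussian mean width, non-linear observations, structured loss minimization.

## 1. Introduction

### 1.1. Motivation: Feature Selection from Hidden Factors

Consider labels
$$y_i=\operatorname{sign}(\langle s_i,z_0\rangle),\qquad i=1,\dots,m,$$
that depend on hidden *signal variables* $s_i\in\mathbb R^p$ through an unknown vector $z_0$. In place of $s_i$, one records a mixture $x_i=D^{\mathsf T}s_i\in\mathbb R^d$, possibly with noise, and the *dictionary* $D$ is unknown as well. In mass spectrometry, for instance, $s_i$ lists protein concentrations, $x_i$ is the measured spectrum and $y_i$ is a diagnosis.

Genzel and Kutyniok [5] proved that one may ignore both the mixing and the non-linearity. If $\hat\beta$ is a constrained linear fit to the pairs $(x_i,y_i)$, then $D\hat\beta$ is close to a multiple of $z_0$. Their proof is a change of variables followed by an application of [4, Thm. 1.3], which contains all of the probabilistic work. This leads to two questions:

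- **(Q1)** *Can the guarantee be proved from first principles, in its full generality?*
- **(Q2)** *Which properties of the loss and of the constraint set does it need?*

### 1.2. Key Concepts: Affine Minorants and Random Rotations

Let $\phi$ be convex and twice continuously differentiable, with $\phi''\ge\kappa>0$ on $[a-r,a+r]$. For **every** $t\in\mathbb R$, Taylor's formula gives
$$
\begin{aligned}
\phi(a+t)-\phi(a)-\phi'(a)t
&=\int_0^\infty(|t|-\theta)_+\,\phi''(a+\theta\operatorname{sign}t)\,d\theta\\
&\ge\kappa\int_0^r(|t|-\theta)\,d\theta
=\kappa r|t|-\tfrac12\kappa r^2 .
\end{aligned}
\tag{1.1}
$$
The usual lower bound $\kappa t^2/2$ is guaranteed only for $|t|\le r$, which leads to truncation and to working on a small sphere. Inequality (1.1) holds globally. It turns the curvature term into an $\ell^1$-norm, whose fluctuations are easily bounded on the entire constraint set. The parameter $r$ is chosen in the last step.

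Errors in the labels call for an estimate of a different kind, namely a uniform upper bound on $\|Uh\|_2$ for a Gaussian matrix $U$. However, the Euclidean norm is a multiple of the average of all rotated $\ell^1$-norms, and rotations preserve the law of $U$. So this estimate follows from the $\ell^1$-inequality too.

### 1.3. A First Glimpse of the Guarantee

The following special case shows the form of the result. Here $w(\cdot)$ is the Gaussian mean width, defined in Subsection 1.5.

**Theorem 1.1.** *Let $s_i\sim\mathcal N(0,I_p)$ be independent, $x_i=D^{\mathsf T}s_i$ and $y_i=\operatorname{sign}(\langle s_i,z_0\rangle)$, where $\|z_0\|_2=1$. Let $K\subset\mathbb R^d$ be bounded and convex with $0\in K$ and $z_0\in DK$. If $m\ge w(DK)^2$ and $\delta\in(0,1)$, then with probability at least $1-\delta$, every least-squares fit $\hat\beta$ over $K$ satisfies*
$$\big\|D\hat\beta-\sqrt{2/\pi}\,z_0\big\|_2\le\frac{255}{\delta}\Big(\frac{w(DK)^2}{m}\Big)^{1/4}.$$

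### 1.4. Contributions and Related Work

We prove the main result of [5], Theorem 2.9, together with its extension, Theorem 2.11. The complete argument consists of (1.1) and Subsection 5.2. Apart from basic properties of Gaussian vectors, it uses only the inequalities of Jensen, Cauchy–Schwarz and Markov.

The closest earlier work is Genzel's paper [4], which supplies the only proof known to us in this generality. It establishes an error bound at a fixed scale under *restricted strong convexity* (RSC), a notion adapted from [13]. It then verifies RSC by Mendelson's small ball method [12, 17]. That method combines symmetrization and contraction with a smoothed indicator function, a small ball estimate and the bounded difference inequality. Of these ingredients we keep only symmetrization and contraction, merged into one calculation.

For the square loss, Plan and Vershynin [15] use Gordon's escape theorem. The later mismatch principle [6] treats that loss for sub-Gaussian data by means of bounds for quadratic and multiplier processes. The papers [1, 7] study recovery that is uniform in the signal. The results of [2, 3] allow convex losses that are Lipschitz in the prediction, under a local Bernstein condition. No such Lipschitz property is assumed here.

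Several steps below are borrowed.

- The change of variables to the extended signal domain is that of [5].
- Lemma 5.1 is a weighted, one-sided form of [14, Lem. 2.1]. Its proof is the classical two-point argument for the contraction principle [9, 11].
- The estimate of the linear term follows [16] and [15, Lem. 4.3].
- The Euclidean upper bound is a known inequality of Chevet–Gordon type [8, 10], and averaging over rotations is a standard device of convex geometry.
- The right-hand side of (1.1) is the linear branch of Huber's function.

Our contribution is to combine the two ideas of Subsection 1.2, so that one elementary inequality replaces localization, the small ball method and Gaussian comparison. Every borrowed step is proved in full.

### 1.5. Outline and Notation

Section 2 states the model and the theorems. Section 3 records two consequences that bear on (Q2), and Section 4 discusses limitations. All proofs are in Section 5.

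For $a\in\mathbb R^m$ we write $|a|_m:=\|a\|_2/\sqrt m$. The *mean width* of a bounded set $T\subset\mathbb R^n$ is
$$w(T):=\mathbb E\sup_{h\in T}\langle u,h\rangle,\qquad u\sim\mathcal N(0,I_n),$$
and its *effective dimension* is $d(T):=w(T)^2$. The mean width is translation invariant. If $0\in T$, then
$$\|h\|_2=\sqrt{2\pi}\;\mathbb E\langle u,h\rangle_+\le\sqrt{2\pi}\,w(T)\qquad\text{for all }h\in T. \tag{1.2}$$
All processes below are continuous in $h$, so their suprema may be taken over a countable dense set and are measurable.

## 2. General Framework and Theoretical Guarantees

### 2.1. Model Assumptions

We work in the more general of the two models in [5].

**(M1)** The signal variables $s_1,\dots,s_m\sim\mathcal N(0,\Sigma)$ are independent, $\Sigma\in\mathbb R^{p\times p}$ is positive definite, and $\|\sqrt\Sigma z_0\|_2=1$. Let $\mathsf Y\subset\mathbb R$ be closed, let $f_1,\dots,f_m$ be independent copies of a possibly random function $f\colon\mathbb R\to\mathsf Y$, and put $y_i^0:=f_i(\langle s_i,z_0\rangle)$. The observed vector $y\in\mathsf Y^m$ is arbitrary subject to $|y-y^0|_m\le\varepsilon_0$. In particular, it may depend on all of the data.

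**(M2)** The data are $x_i=D^{\mathsf T}s_i+N^{\mathsf T}n_i$, with fixed matrices $D\in\mathbb R^{p\times d}$, $N\in\mathbb R^{q\times d}$ and independent $n_i\sim\mathcal N(0,I_q)$. The families $(s_i)$, $(n_i)$, $(f_i)$ are independent of each other.

### 2.2. Generalized Estimator and Model Parameters

Given a *coefficient set* $K\subset\mathbb R^d$ and a *loss* $\mathcal L\colon\mathbb R\times\mathsf Y\to\mathbb R$, the estimator solves
$$\min_{\beta\in K}\ \frac1m\sum_{i=1}^m\mathcal L(\langle x_i,\beta\rangle,y_i). \tag{P}$$
Primes denote derivatives in the first variable. The assumptions on the loss are those of [5].

**(L1)** $\mathcal L$ is twice continuously differentiable in the first variable, and $|\mathcal L'(a,y)-\mathcal L'(a,\tilde y)|\le\Lambda|y-\tilde y|$ for all $a,y,\tilde y$.

**(L2)** $\mathcal L''(a,y)\ge\mathcal F(a)$ for all $a,y$, where $\mathcal F\colon\mathbb R\to(0,\infty)$ is continuous.

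By (L2), for every $M>0$ the *RSC-constant*
$$\kappa=\kappa_M:=\inf\{\mathcal L''(a,y):|a|\le M,\ y\in\mathsf Y\}$$
is positive. This is the constant $C_M$ of [5, Rem. 2.4(2)].

With $g\sim\mathcal N(0,1)$, the *model parameters* are defined by
$$
\mathbb E[\mathcal L'(\mu g,f(g))\,g]=0,\qquad
\rho^2:=\mathbb E[\mathcal L'(\mu g,f(g))^2],\qquad
\eta^2:=\mathbb E[\mathcal L'(\mu g,f(g))^2g^2].
\tag{2.1}
$$
As in [5], we assume that $\mu$ exists and that $\rho,\eta$ are finite. We abbreviate $b:=\max\{1,\rho,\eta\}$.

### 2.3. Dictionary Representations and Extended Signal Domain

A *representation* of $z_0$ is a vector $\beta_0\in\mathbb R^d$ with $D\beta_0=z_0$ and $\mu\beta_0\in K$. In [5] it is chosen to minimize $\|N\beta_0\|_2$, but any fixed choice will do. Set
$$
\tilde D:=\begin{bmatrix}\sqrt\Sigma D\\ N\end{bmatrix},\qquad
\tau_0:=\|\tilde D\beta_0\|_2=\sqrt{1+\|N\beta_0\|_2^2},\qquad
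\lambda_0:=\frac{\mu}{\tau_0}.
$$
The mismatch caused by the noise in the data is
$$\varepsilon:=|y^0-y''|_m,\qquad\text{where }y_i'':=f_i\big(\langle x_i,\beta_0\rangle/\tau_0\big).$$

### 2.4. Main Result

**Theorem 2.1.** *Assume (M1), (M2), (L1), (L2). Let $K$ be bounded and convex with $0\in K$, let $\beta_0$ be a representation of $z_0$, and let $m\ge d(\tilde DK)$. For $\delta\in(0,1)$ and $M>0$, put*
$$
C:=\frac{85}{\delta}\Big(1+\frac{1+\Lambda}{\kappa_M}\Big),\qquad
\Delta:=C\max\{1,\rho,\eta\}\bigg(\Big(\frac{d(\tilde DK)}{m}\Big)^{1/4}+\varepsilon+\varepsilon_0\bigg).
$$
*Then the following holds with probability at least $1-\delta$. If*
$$M\ge2|\mu|+\min\{\Delta,\operatorname{diam}(\tilde DK)\}, \tag{2.2}$$
*then for every minimizer $\hat\beta$ of (P), the vector $\hat z:=D\hat\beta$ satisfies*
$$\|\sqrt\Sigma(\hat z-\lambda_0z_0)\|_2\le\|\tilde D(\hat\beta-\lambda_0\beta_0)\|_2\le\Delta. \tag{2.3}$$

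Any fixed $M>2|\mu|+\operatorname{diam}(\tilde DK)$ satisfies (2.2), and $C\ge1$. Hence Theorem 2.1 contains [5, Thm. 2.11]. The case $\Sigma=I_p$, $\varepsilon_0=0$ is [5, Thm. 2.9].

**Remark 2.2.**

(1) The constant in [5] depends on the probability of success and on the RSC-constant for a sufficiently large $M$. Condition (2.2) specifies how large. Curvature is needed only up to the scale of the error bound, as in [4, Def. 2.2, Thm. 2.3]. For a strongly convex loss, $\kappa_M$ is bounded below uniformly in $M$.

(2) The dependence on $\Lambda$ is implicit in [5] and is unavoidable. Multiplying all labels by $c>0$ and using the loss $\mathcal L(a,y/c)$ multiplies $\varepsilon+\varepsilon_0$ by $c$, but it changes neither the estimator nor $\mu,\rho,\eta,\kappa$. ◊

### 2.5. A Refinement

In the setting of [5, Thm. 2.9], the constant can be chosen independently of $K$ and of the dictionaries, however large $\varepsilon$ is.

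**Theorem 2.3.** *In the setting of Theorem 2.1, let $\varepsilon_0=0$ and $M=3|\mu|+2$. Then, without condition (2.2), the bound (2.3) holds with $5\Delta$ in place of $\Delta$, with probability at least $1-\delta$.*

Under strong adversarial noise no such statement is true, so a condition like (2.2) is needed in general.

**Example 2.4.** Take $d=p=1$, $q=0$, $\Sigma=D=z_0=1$, $\mathsf Y=[-1,1]$ and $K=[-R,R]$ with $R\ge1$. Let
$$\mathcal L(a,y)=\sqrt{1+a^2}-ya,\qquad f(a)=a/\sqrt{1+a^2}.$$
Then $\mu=\Lambda=1$ and $\rho=\eta=\varepsilon=0$. The labels $y_i=\operatorname{sign}(s_i)$ are admissible with $\varepsilon_0=1$. For these labels the objective of (P) is almost surely strictly decreasing, so $\hat\beta=R$. The error is $R-1$ for every $m$, and hence any valid constant must grow with $R$. ◊

## 3. Consequences and Applications

### 3.1. Non-Convex Coefficient Sets and Inexact Solvers

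The proof of Theorem 2.1 uses the convexity of $K$ and the conditions $0\in K$, $\mu\beta_0\in K$ only to conclude that $\lambda_0\beta_0\in K$. It uses the minimality of $\hat\beta$ only for a comparison with this one point.

The theorem therefore holds for any $\beta_0$ with $D\beta_0=z_0$, any bounded set $K\ni\lambda_0\beta_0$, and any $\hat\beta\in K$ whose empirical loss does not exceed that of $\lambda_0\beta_0$. This covers, for example, bounded sets of exactly sparse vectors.

### 3.2. Local Mean Width

For convex $K$, the same argument yields a localized bound of the kind proved in [4] and mentioned in [5, Rem. 2.12]. For an accuracy $\alpha>0$, let $w_\alpha$ be the mean width of $\{h\in\tilde D(K-\lambda_0\beta_0):\|h\|_2\le\alpha\}$.

**Corollary 3.1.** *In the setting of Theorem 2.1, take $M=2|\mu|+\alpha/4$ and replace the condition on $m$ by*
$$\sqrt m>\frac{576}{\delta}\Big(1+\frac{b}{\kappa\alpha}\Big)\frac{w_\alpha}{\alpha}.$$
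*With probability at least $1-\delta$, if $\Lambda(\varepsilon+\varepsilon_0)\le\kappa\alpha/64$, then every minimizer of (P) satisfies $\|\tilde D(\hat\beta-\lambda_0\beta_0)\|_2<\alpha$.*

## 4. Conclusion and Outlook

Theorem 2.1 answers (Q1): the guarantee of [5] follows from one scalar inequality and one $\ell^1$-deviation bound. As for (Q2), the loss needs to be convex everywhere but curved only on an explicit interval, and the coefficient set only needs to be bounded and to contain the target. The method has two limitations.

- *Confidence.* As in [5], the probability of success is fixed in advance. Markov's inequality gives a factor $1/\delta$, which we have not tried to improve.
- *Non-Gaussian data.* The rotation argument and the treatment of the linear term both use the Gaussian law. We do not know an equally short proof for sub-Gaussian data as in [6].

## 5. Proofs

### 5.1. Proof of Theorem 1.1

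For $\mathcal L(a,y)=\frac12(a-y)^2$ we have $\kappa=\Lambda=1$ for every $M$. For $f=\operatorname{sign}$, (2.1) gives $\mu=\sqrt{2/\pi}$ and $\rho^2=\eta^2=1-2/\pi$, so $b=1$. Any $\beta_0\in K$ with $D\beta_0=z_0$ is a representation, since $0<\mu<1$. Now apply Theorem 2.1 with $q=0$ and $\varepsilon=\varepsilon_0=0$. ∎

### 5.2. Proof of Theorem 2.1

Let $u,u',u_1,\dots,u_m\sim\mathcal N(0,I_n)$ be independent of each other and of $(f_i)$. Let $U$ be the matrix with rows $u_1,\dots,u_m$. Fix a bounded set $T\subset\mathbb R^n$ with $0\in T$, and write
$$\omega:=\frac{w(T)}{\sqrt m},\qquad\gamma:=\mathbb E|g|=\sqrt{2/\pi}.$$

**Lemma 5.1.** *Let $\chi\colon\mathbb R^n\to[-1,1]$ be measurable and $X_h(u):=\chi(u)|\langle u,h\rangle|$. Then*
$$\mathbb E\sup_{h\in T}\frac1m\sum_{i=1}^m\big(X_h(u_i)-\mathbb EX_h\big)\le2\omega .$$

*Proof.* We may assume that $T$ is countable. For every bounded function $A\colon T\to\mathbb R$,
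$$
\begin{aligned}
\mathbb E\sup_h\big[A(h)+X_h(u)-\mathbb EX_h\big]
&\le\mathbb E\sup_h\big[A(h)+X_h(u)-X_h(u')\big]\\
&=\tfrac12\,\mathbb E\sup_{h,k}\big[A(h)+A(k)+(X_h-X_k)(u)-(X_h-X_k)(u')\big]\\
&\le\tfrac12\,\mathbb E\sup_{h,k}\big[A(h)+A(k)+2|\langle u,h-k\rangle|\big]\\
&=\mathbb E\sup_h\big[A(h)+2\langle u,h\rangle\big].
\end{aligned}
$$
The first line is Jensen's inequality, and the second uses that $u,u'$ are exchangeable. For the third, note that $|(X_h-X_k)(u)|\le|\langle u,h-k\rangle|$. The bracket in the second line is therefore at most the average of the bracket in the third line and its copy with $u'$. For the fourth, drop the absolute value by the symmetry in $h,k$, split the supremum, and use that $-u$ has the law of $u$.

Apply this to $u_1,\dots,u_m$ in turn, each time conditioning on the other vectors and collecting their terms in $A$. Every summand $X_h(u_i)-\mathbb EX_h$ is thereby replaced by $2\langle u_i,h\rangle$. Finally, $\mathbb E\sup_h\langle\sum_iu_i,h\rangle=\sqrt m\,w(T)$. ∎

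For $v\in\mathbb R^n$ and $y\in\mathsf Y^m$, write $F_y(v):=\frac1m\sum_i\mathcal L(\langle u_i,v\rangle,y_i)$.

**Proposition 5.2.** *Let $v_0\in\mathbb R^n$ be a unit vector and $\tilde y_i:=f_i(\langle u_i,v_0\rangle)$. There is a random variable $Z\ge0$ with $\mathbb EZ\le9\omega$ such that, for all $h\in T$, $y\in\mathsf Y^m$ and $0\le r\le M-2|\mu|$,*
$$
F_y(\mu v_0+h)-F_y(\mu v_0)\ge\Big(\frac{\kappa r}4-e\Big)\|h\|_2-\frac{\kappa r^2}2-(\kappa r+e+b)Z,
\tag{5.1}
$$
*where $e:=\Lambda|y-\tilde y|_m$.*

*Proof.* Put $g_i:=\langle u_i,v_0\rangle$ and $\xi_i:=\mathcal L'(\mu g_i,\tilde y_i)$. Expand $\mathcal L(\cdot,y_i)$ at $\mu g_i$. If $|g_i|\le2$, the remainder obeys (1.1), because $|\mu g_i|+r\le M$. Otherwise it is non-negative by convexity. By (L1), the derivative $\mathcal L'(\mu g_i,y_i)$ differs from $\xi_i$ by at most $\Lambda|y_i-\tilde y_i|$. Averaging over $i$ and using Cauchy–Schwarz, we obtain
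$$
F_y(\mu v_0+h)-F_y(\mu v_0)\ge\frac{\kappa r}m\sum_{|g_i|\le2}|\langle u_i,h\rangle|-\frac{\kappa r^2}2-e\,|Uh|_m+\frac1m\sum_i\xi_i\langle u_i,h\rangle .
$$
Hence (5.1) holds with $Z:=Z_1+Z_2+Z_3/b$, where
$$
\begin{aligned}
Z_1&:=\sup_{h\in T}\Big[\tfrac14\|h\|_2-\frac1m\sum_{|g_i|\le2}|\langle u_i,h\rangle|\Big],\\
Z_2&:=\sup_{h\in T}\big[\,|Uh|_m-\|h\|_2\big],\\
Z_3&:=\sup_{h\in T}\Big[-\frac1m\sum_i\xi_i\langle u_i,h\rangle\Big].
\end{aligned}
$$
These variables are non-negative since $0\in T$. It remains to bound their means.

*Curvature.* Since $\mathbb P[|g_1|>2]\le\frac14$, Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{|g_1|\le2}\,|\langle u_1,h\rangle|\big]\ge\big(\gamma-\tfrac12\big)\|h\|_2\ge\tfrac14\|h\|_2 .$$
Lemma 5.1 with $\chi(u)=-\mathbf 1_{|\langle u,v_0\rangle|\le2}$ yields $\mathbb EZ_1\le2\omega$.

*Label errors.* Let $Q$ be a uniformly distributed orthogonal $m\times m$ matrix, independent of $U$. For a unit vector $a$, the vector $Qa$ is distributed as the direction of $G\sim\mathcal N(0,I_m)$, which is independent of $\|G\|_2$. Thus
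$$\mathbb E\|Qa\|_1=\frac{\mathbb E\|G\|_1}{\mathbb E\|G\|_2}\ge\gamma\sqrt m .$$
By homogeneity, $\gamma|Uh|_m\le\frac1m\mathbb E_Q\|QUh\|_1$ for every $h$. Since $QU$ has the law of $U$, Jensen's inequality and Lemma 5.1 with $\chi=1$ give
$$\gamma\,\mathbb EZ_2\le\mathbb E\sup_{h\in T}\Big[\frac1m\|QUh\|_1-\gamma\|h\|_2\Big]\le2\omega .$$
So $\mathbb EZ_2\le\sqrt{2\pi}\,\omega$.

*Linear term.* Write $u_i=g_iv_0+Pu_i$, where $P$ is the orthogonal projection onto $v_0^\perp$. By (1.2),
$$Z_3\le\sqrt{2\pi}\,w(T)\,\Big|\frac1m\sum_i\xi_ig_i\Big|+\sup_{h\in T}\Big\langle-\frac1m\sum_i\xi_iPu_i,\,h\Big\rangle .$$
By (2.1), the $\xi_ig_i$ are independent and centered with variance $\eta^2$, so the first term has mean at most $\sqrt{2\pi}\,\eta\omega$.

The vectors $Pu_i$ are independent of $\xi=(\xi_i)$. Given $\xi$, the vector $-\frac1m\sum_i\xi_iPu_i$ therefore has the law of $\frac1m\|\xi\|_2\,Pu$. We have $\mathbb E\|\xi\|_2\le\rho\sqrt m$. Moreover, $Pu=\mathbb E[u\mid Pu]$, so Jensen's inequality gives $\mathbb E\sup_h\langle Pu,h\rangle\le w(T)$. The second term thus has mean at most $\rho\omega$.

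Altogether, $\mathbb EZ\le(3+2\sqrt{2\pi})\,\omega\le9\omega$. ∎

*Proof of Theorem 2.1.* Let $n:=p+q$ and
$$u_i:=(\Sigma^{-1/2}s_i,\,n_i),\qquad v_0:=\tilde D\beta_0/\tau_0,\qquad T:=\tilde DK-\mu v_0 .$$
The $u_i$ are standard Gaussian, $\|v_0\|_2=1$, and $\langle x_i,\beta\rangle=\langle u_i,\tilde D\beta\rangle$ for all $\beta$. Hence the objective of (P) is $F_y(\tilde D\beta)$. Also $\tilde y=y''$, so that $e\le\Lambda(\varepsilon+\varepsilon_0)$.

Since $K$ is convex, contains $0$ and $\mu\beta_0$, and $\tau_0\ge1$, we have $\lambda_0\beta_0\in K$. As $\tilde D\lambda_0\beta_0=\mu v_0$, this shows $0\in T$. Furthermore, $\omega^2=d(\tilde DK)/m\le1$. If $\omega=0$, then $T=\{0\}$ by (1.2) and there is nothing to prove, so assume $\omega>0$.

By Markov's inequality, $Z\le9\omega/\delta$ with probability at least $1-\delta$. On this event, let $\hat\beta$ be a minimizer and put
$$h:=\tilde D(\hat\beta-\lambda_0\beta_0)\in T,\qquad r:=\sqrt\omega+8e/\kappa .$$
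Note that $r\le\Delta$. The first block of $h$ is $\sqrt\Sigma(\hat z-\lambda_0z_0)$, so it suffices to show $\|h\|_2\le\Delta$.

If $r>M-2|\mu|$, then (2.2) forces $\operatorname{diam}(\tilde DK)<r$, and so $\|h\|_2<r\le\Delta$.

Otherwise (5.1) applies, and its left-hand side is at most $0$ by minimality. Using $e\le\kappa r/8$ and dividing by $\kappa r/8$, we obtain
$$\|h\|_2\le4r+\Big(9+\frac{8b}{\kappa r}\Big)Z. \tag{5.2}$$
Since $r\ge\sqrt\omega$ and $\omega\le\sqrt\omega$, it follows that
$$\|h\|_2\le4\sqrt\omega+\frac{32\Lambda}{\kappa}(\varepsilon+\varepsilon_0)+\Big(81+\frac{72b}{\kappa}\Big)\frac{\sqrt\omega}{\delta}\le\Delta .\qquad∎$$

### 5.3. Proofs of Theorem 2.3 and Corollary 3.1

We keep the notation of the preceding proof and again assume $\omega>0$.

*Proof of Theorem 2.3.* Put $R:=M-2|\mu|=|\mu|+2$ and $\hat v:=\tilde D\hat\beta$. Since $\varepsilon_0=0$, the labels are exactly $y_i=f_i(\langle u_i,v_*\rangle)$ for the unit vector $v_*:=(\sqrt\Sigma z_0,0)$.

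Let $S:=\tilde DK\cup\{\mu v_*\}$. Both $0$ and $\mu v_0$ lie in $\tilde DK$, so (1.2) gives
$$w(S)\le w(\tilde DK)+|\mu|/\sqrt{2\pi}\le2w(\tilde DK).$$
Let $Z'$ and $Z''$ be the variables from Proposition 5.2 for the pairs $(v_0,\,S-\mu v_0)$ and $(v_*,\,S-\mu v_*)$. Then $W:=Z+Z'+Z''$ has mean at most $45\omega$. We work on the event $W\le45\omega/\delta$, which has probability at least $1-\delta$.

If $r\le R$, then (5.2) gives $\|h\|_2\le5\Delta$. If $r>R$, then $8e/\kappa>R-1\ge R/2$. In this case, apply (5.1) at $v_0$ with parameter $0$, and at $v_*$, where the label error vanishes, with parameter $R$:
$$
\begin{aligned}
F_y(\mu v_*)-F_y(\mu v_0)&\ge-2|\mu|e-(e+b)Z',\\
F_y(\hat v)-F_y(\mu v_*)&\ge\tfrac14\kappa R\,\|\hat v-\mu v_*\|_2-\tfrac12\kappa R^2-(\kappa R+b)Z''.
\end{aligned}
$$
The left-hand sides add up to at most $0$. Using $\|h\|_2\le\|\hat v-\mu v_*\|_2+2|\mu|$ and $\max\{|\mu|,2\}\le R\le16e/\kappa$, we find
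$$
\|h\|_2\le4R+\frac{8e}\kappa+\Big(4+\frac{2(e+b)}\kappa\Big)W
\le\frac{72e}\kappa+\Big(180+\frac{90(e+b)}\kappa\Big)\frac\omega\delta\le5\Delta .\qquad∎
$$

*Proof of Corollary 3.1.* Apply Proposition 5.2 to the set $\{k\in T:\|k\|_2\le\alpha\}$, with $r=\alpha/4$. With probability at least $1-\delta$ we have $Z\le9w_\alpha/(\delta\sqrt m)$. If also $e\le\kappa\alpha/64$, then every $k\in T$ with $\|k\|_2=\alpha$ satisfies
$$F_y(\mu v_0+k)-F_y(\mu v_0)\ge\frac{\kappa\alpha^2}{64}-(\kappa\alpha+b)Z>0 .$$
Suppose that $\|h\|_2\ge\alpha$. Then $k:=\alpha h/\|h\|_2$ lies in the convex set $T$, and the convexity of $F_y$ gives $F_y(\mu v_0+k)\le F_y(\mu v_0)$. This is a contradiction. ∎

## References

[1] P. Abdalla, R. Balan, and J. Chen. Uniform recovery of structured signals from nonlinear observations: Improved error rates. arXiv:2604.20075, 2026.

[2] G. Chinot. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. arXiv:1910.10923, 2019.

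[3] G. Chinot, G. Lecué, and M. Lerasle. Statistical learning with Lipschitz and convex loss functions. arXiv:1810.01090, 2018.

[4] M. Genzel. High-dimensional estimation of structured signals from non-linear observations with general convex loss functions. *IEEE Trans. Inf. Theory* 63, 2017. arXiv:1602.03436.

[5] M. Genzel and G. Kutyniok. A mathematical framework for feature selection from real-world data with non-linear observations. arXiv:1608.08852, 2016.

[6] M. Genzel and G. Kutyniok. The mismatch principle: The generalized Lasso under large model uncertainties. arXiv:1808.06329, 2018.

[7] M. Genzel and A. Stollenwerk. A unified approach to uniform signal recovery from non-linear observations. arXiv:2009.09185, 2020.

[8] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

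[10] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

[11] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4, 2003.

[12] S. Mendelson. Learning without concentration for general loss functions. arXiv:1410.3192, 2014.

[13] S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27, 2012. arXiv:1010.2731.

[14] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.* 51, 2014. arXiv:1111.4452.

[15] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory* 62, 2016. arXiv:1502.04071.

[16] Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference* 6, 2017.

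[17] J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance.* Birkhäuser, 2015.
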